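# Solving Gaussian Robust Phase Retrieval via Randomly Initialized Subgradient Methods: Convergence Rate and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the recovery of a unit vector $x^*\in\mathbb R^n$ from $m$ real Gaussian intensity measurements by minimizing the sum of the $\delta$-th powers of the absolute residuals, where $1\le\delta<2$. This loss is nonsmooth for $\delta=1$ and has only a locally Hölder gradient for $\delta>1$. We consider the subgradient method that starts at a uniformly random unit vector and reuses all measurements at every iteration. Its step-size is a small constant for $O(\log n)$ iterations and then decays geometrically. If $m\ge n\log^Cm$, we prove that it comes within distance $\varepsilon$ of $\pm x^*$ in $O(\log n+\log(1/\varepsilon))$ iterations, with probability $1-O(1/\log n)$. For $\delta=1$, the method is unmodified, and any fixed fraction below one half of the measurements may be replaced by values chosen independently of the sensing vectors and the starting point. For $\delta>1$, the data are exact and residuals above $\log^2m$ are capped in the gradient. The proof uses the singularities of the loss to show that the history of the method is well conditioned.

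**Keywords:** Nonsmooth and nonconvex optimization · Robust phase retrieval · Subgradient methods · Random initialization · Linear convergence · Complexity analysis

## 1 Introduction

We consider the robust phase retrieval problem
$$\min_{x\in\mathbb R^n}\ f(x):=\frac1{2\delta m}\sum_{i=1}^m\big|\langle a_i,x\rangle^2-b_i\big|^\delta,\qquad 1\le\delta<2,\tag{1}$$
with data generated in the following way.

**Assumption 1 (Measurement model).**

**(a)** The signal $x^*$ is a unit vector, and $a_1,\dots,a_m$ are independent standard Gaussian vectors in $\mathbb R^n$.

**(b)** We have $b_i=\langle a_i,x^*\rangle^2$ for all $i$ outside a set $I$ with $|I|\le pm$. The set $I$ and the values $(b_i)_{i\in I}$ are arbitrary but deterministic. Here $p<1/2$ if $\delta=1$, and $p=0$ if $\delta>1$.

The local theory of (1) is well developed. For $\delta=1$, the objective is sharp and weakly convex, so prox-linear and subgradient methods converge rapidly after a spectral initialization [9, 10, 11]. For $\delta>1$, Ahookhosh, Ghaderi, Kabgani and Rahimi [1] showed that the Kurdyka-Łojasiewicz (KL) exponent of $f$ at $x^*$ matches the Hölder exponent of $\nabla f$. This makes their generalized descent algorithm (DEAL) locally linearly convergent. Their complexity bounds require a global KL inequality, which fails for (1) because the origin is critical, and their experiment starts near $x^*$. This leaves open whether a good starting point is needed.

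For the smooth loss $\delta=2$, it is not. Chen, Chi, Fan and Ma [7] proved that randomly initialized gradient descent succeeds in $O(\log n+\log(1/\varepsilon))$ iterations from $n\operatorname{polylog}m$ measurements; see also Han [12]. Their leave-one-out argument compares nearby trajectories, which requires a locally Lipschitz gradient.

For $\delta=1$, a landscape argument is also unavailable. Wang, Díaz and Jiang [17] showed that $f$ has sharp spurious local minima with probability bounded away from zero as $m\to\infty$, although its expectation is benign. Uniform concentration is too coarse as well. It controls subgradients up to about $\sqrt{n/m}$, which exceeds the initial overlap $|\langle x^0,x^*\rangle|\approx n^{-1/2}$ until $m$ is of order $n^2$.

The closest results from a random start concern other methods or models. Tan and Vershynin [15] and Chandrasekher, Pananjady and Thrampoulidis [5] treat the nonsmooth amplitude loss with fresh samples at every iteration. Zhang [18] treats alternating minimization without resampling, using about $n^{3/2}$ measurements. Chen, Shen and Xu [8] study approximate message passing. Ma and Fattahi [14] study a subgradient method for dense Gaussian measurement matrices. To our knowledge, no guarantee from a random start with nearly linear sample size was known for the full-batch subgradient method on (1).

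### 1.1 Contribution

Under Assumption 1, with $n$ large and $m\ge n\log^Cm$, we obtain three results.

**(i) Convergence from a random start.** With probability $1-O(1/\log n)$, small constant step-sizes followed by geometrically decaying ones give accuracy $\varepsilon$ in $O(\log n+\log(1/\varepsilon))$ iterations. For $\delta>1$, residuals above $\log^2m$ are capped, in the spirit of truncated gradient methods [6]. In that case the second phase may also use the step of DEAL-C from [1].

**(ii) Exact recovery with outliers.** For $\delta=1$, the result holds for the plain subgradient method and every fixed outlier fraction $p<1/2$. The value $1/2$ cannot be increased for this loss.

**(iii) A relative error bound along the signal.** Until the iterates align with $\pm x^*$, the sampling error in the direction $x^*$ is a vanishing fraction of the overlap itself (Theorem 3.3).

The proof starts from the Gaussian conditioning technique of Bolthausen [3] and Bayati and Montanari [2], used non-asymptotically as by Li and Wei [13]. It leads to a scalar recursion with memory of the type found in dynamical mean-field theory [4]. The new ingredient is the control of this memory without Lipschitz continuity. The iterates keep moving, so different iterations place different measurements near the singularity of the loss. This forces the history to be well conditioned, and hence the memory to be weak.

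### 1.2 Organization

Section 2 collects notation and basic estimates. Section 3 states the algorithm and derives its convergence from the relative error bound, which is proved in Section 4. Section 5 concludes, and the Appendix proves the estimates of Section 2.

## 2 Preliminaries

Set $\nu:=\delta-1$, $\Lambda:=\log^2m$ and $\kappa:=\sqrt{n/m}$. For $x\in\mathbb R^n$, write
$$\alpha=\langle x,x^*\rangle,\qquad w=x-\alpha x^*,\qquad t(x)=\operatorname{dist}(x;\{\pm x^*\}).$$
We use $\operatorname{sgn}0=0$ and $0^0=1$. The space $\mathbb R^m$ carries the inner product $\langle y,y'\rangle_m=\frac1m\sum_iy_iy_i'$ and the norm $\|\cdot\|_m$. Adjoints of maps into $\mathbb R^m$ refer to this inner product.

The letters $c,C$ denote positive constants that depend only on $(\delta,p)$. In Section 4, they may also depend on the step-size $\eta$. We write $X\lesssim Y$, or $X=\widetilde O(Y)$, if the norm of $X$ is at most $Y$ times a power of $\log m$ that depends only on $(\delta,p,\eta)$.

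Throughout, $n\ge n_0$ and $m\ge n\log^{C_2}m$, where $n_0$ and $C_2$ are chosen last. Thus, for each of the finitely many exponents $\epsilon>0$ that occur, a quantity $\widetilde O(\kappa^\epsilon)$ is at most $\log^{-2}m$.

Put $b_i(z)=z^2$ for $i\notin I$ and $b_i(z)=b_i$ for $i\in I$. Define
$$\phi(s)=\operatorname{sgn}(s)\min\{|s|,\Lambda\}^\nu,\qquad \psi_i(u,z)=u\,\phi\big(u^2-b_i(z)\big),$$
$$G(x)=\frac1m\sum_{i=1}^m\psi_i\big(\langle a_i,x\rangle,\langle a_i,x^*\rangle\big)\,a_i.\tag{2}$$
The vector $G(x)$ is computed from the data $(a_i,b_i)$ alone. For $\delta=1$, the cap $\Lambda$ has no effect and $G(x)\in\partial f(x)$. For $\delta>1$, we have $G(x)=\nabla f(x)$ whenever all residuals are at most $\Lambda$ in absolute value. Each $\psi_i$ is even in $z$.

We use two standard facts. The first follows from Bernstein's inequality [16, Theorem 2.8.1] and a union bound.

**Fact 2.1 (Bracketing).** *Let $Z_1,\dots,Z_m$ be independent, and let $H_{\theta,i}(Z_i)$ be indexed by $\theta\in\Theta$. Suppose that $\Theta$ is a union of at most $e^h$ cells, with $h\ge\log m$. Suppose that on each cell $L_i(Z_i)\le H_{\theta,i}(Z_i)\le L_i'(Z_i)$, where $L_i,L_i'$ have subexponential norm at most $D$ and $\mathbb E(L_i'-L_i)\le1/m$. Then, with probability at least $1-m^{-6}$,*
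$$\sup_\theta\Big|\frac1m\sum_i(H_{\theta,i}-\mathbb EH_{\theta,i})\Big|\le CD\Big(\sqrt{\frac hm}+\frac hm\Big)+\frac1m.$$

**Fact 2.2 (Gaussian conditioning [2, 3]).** *Let $B$ be a standard Gaussian matrix. Suppose that products $Bv$ and $B^\top q$ are observed successively, each vector being a function of earlier observations and of randomness independent of $B$. Let $P$ and $P'$ project onto the orthogonal complements of the vectors $v$ and $q$ used so far, respectively. Conditionally on the past, $P'BP$ is distributed as $P'B'P$, where $B'$ is an independent copy of $B$.*

### 2.1 Geometry of the Loss

Let $\overline G(x)$ be the expectation of (2) computed without the cap. The next three results are proved in the Appendix.

**Proposition 2.3 (Population field).** *There are $r\in(0,\frac14)$, $R>4$ and $\rho\in(0,1)$, depending only on $(\delta,p)$, such that the sets*
$$\mathcal A=\{r\le\|x\|\le R\},\qquad \mathcal S=\{x\in\mathcal A:\|w\|\ge\tfrac\rho2|\alpha|\},\qquad \mathcal K=\{x\in\mathcal A:\|w\|\le\rho|\alpha|\}$$
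*have the following properties.*

*(a) On $\mathcal A$, we have $\|\overline G(x)\|\le Ct(x)^\nu$. Moreover, $\langle\overline G(x),x\rangle\le-c$ if $r\le\|x\|\le2r$, and $\langle\overline G(x),x\rangle\ge c$ if $R/2\le\|x\|\le R$.*

*(b) On $\mathcal S$, we have $\overline G(x)=\gamma(x)x-\lambda(x)\alpha x^*$, with $|\gamma|\le C$ and $c\le\lambda\le C$. These coefficients depend on $x$ only through $(\alpha,\|w\|)$ and do not depend on the dimension.*

*(c) If $x\in\mathcal K$ and $\alpha>0$, then $\langle\overline G(x),x-x^*\rangle\ge c\,t(x)^{1+\nu}$.*

We fix $c_*>0$ such that $\|w\|\ge2c_*$ on $\mathcal S$.

**Proposition 2.4 (Uniform deviation).** *Consider the same model in any dimension $2\le d\le n$. With probability at least $1-m^{-5}$,*
$$\|G(x)-\overline G(x)\|\lesssim\sqrt{d/m}\;t(x)^\nu\qquad\text{for all }x\in\mathcal A.$$

Let $d_i(u,z)=\big||u|-\sqrt{\max\{b_i(z),0\}}\big|$, which measures the distance to the singularities of $\psi_i(\cdot,z)$. Let $\widehat\psi_i$ be $\psi_i$ with its first argument projected onto $[-\Lambda,\Lambda]$. This bounded function is used only in the analysis. Let $\varphi_\sigma$ be the density of $N(0,\sigma^2)$.

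**Lemma 2.5 (Estimates near the singularities).**

*(a) If $|u|,|z|\le\Lambda$, $e\in\mathbb R$ and $0<s\le1$, then, with $d_i=d_i(u,z)$,*
$$|\psi_i(u+e,z)-\psi_i(u,z)|\lesssim|e|\big(1+\max\{d_i,s\}^{\nu-1}\big)+s^\nu\mathbf 1\{d_i\le2s\}.$$

*(b) Let $\mu$ be the distributional derivative of $\widehat\psi_i(\cdot,z)$, or the absolute value of that measure. Its total mass is $\widetilde O(1)$. For $0<\sigma\le R$, the function $\mu*\varphi_\sigma$ has total variation and supremum norm $\widetilde O(\sigma^{\nu-1})$. These bounds are uniform in $i$ and $z\in\mathbb R$.*

## 3 Randomly Initialized Subgradient Method: Convergence and Complexity

The method has two phases, which differ only in their step-sizes.

> **Algorithm 1** (Two-phase subgradient method)
>
> **Initialization:** $x^0\in\mathbb R^n$, $\eta>0$, $\zeta\in(0,1)$, $K\in\mathbb N$.
>
> For $k=0,1,2,\dots$:
> 1. Set $\eta_k=\eta$ if $k<K$, and $\eta_k=\eta\,\zeta^{(1-\nu)(k-K)}$ otherwise.
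> 2. Set $x^{k+1}=x^k-\eta_kG(x^k)$.

**Theorem 3.1 (Linear convergence from a nearly orthogonal start).** *Let Assumption 1 hold. There are constants $\eta_*,\tau,C_0>0$ depending only on $(\delta,p)$ and, for each $\eta\in(0,\eta_*]$, constants $C_1,C_2,n_0$ depending only on $(\delta,p,\eta)$, with the following property. Suppose that $n\ge n_0$, $m\ge n\log^{C_2}m$, $K\ge C_1\log n$, and $x^0$ is a deterministic point with*
$$\tfrac12\le\|x^0\|\le2,\qquad|\langle x^0,x^*\rangle|\ge\frac1{\sqrt n\log n}.\tag{3}$$
*Then, with probability at least $1-m^{-2}$:*

*(a) for every $\zeta\in[1-\tau\eta,1)$, Algorithm 1 satisfies $t(x^k)\le C_0\zeta^{k-K}$ for all $k\ge K$;*

*(b) if $\delta>1$ and the second phase instead uses $\eta_k=\eta\|G(x^k)\|^{(1-\nu)/\nu}$, then $t(x^k)\le C_0(1-\tau\eta)^{k-K}$ for all $k\ge K$.*

The step in (b) is that of DEAL-C [1] with the direction $-G(x^k)$. We first record what uniform concentration gives.

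**Lemma 3.2 (One iteration).** *There is $\bar\eta>0$, depending only on $(\delta,p)$, such that the following holds on the event of Proposition 2.4 with $d=n$. Let $x\in\mathcal A$, $0\le\eta'\le\bar\eta$ and $x^+=x-\eta'G(x)$.*

*(a) We have $\|G(x)\|\le Ct(x)^\nu$ and $x^+\in\mathcal A$.*

*(b) If $x\in\mathcal S$ and $|\langle G(x)-\overline G(x),x^*\rangle|\le\lambda(x)|\alpha|/2$, then $|\alpha^+|/\|w^+\|\ge(1+c\eta')|\alpha|/\|w\|$.*

*(c) If $x\in\mathcal K$, then $x^+\in\mathcal K$. With $t=t(x)$, we have $\|G(x)\|\ge ct^\nu$ when $t>0$, and*
$$t(x^+)^2\le t^2-c\eta't^{1+\nu}+C\eta'^2t^{2\nu}.\tag{4}$$

*Proof.* By Proposition 2.4, the inequalities in Proposition 2.3(a) and (c) hold for $G$, with different constants. In particular, $\|x^+-x\|\le C\bar\eta$. For small $\bar\eta$, the norm does not decrease when $\|x\|\le2r$ and does not increase when $\|x\|\ge R/2$. This proves (a).

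For (b), we may assume $\pi:=1-\eta'\gamma(x)\in[\frac12,\frac32]$. Then
$$|\alpha^+|\ge(\pi+\eta'\lambda/2)|\alpha|,\qquad 0<\|w^+\|\le(\pi+\eta'\lambda/4)\|w\|,$$
and the claim follows by division.

For (c), note that $|\alpha|\ge r/2$ on $\mathcal K$. If $x\notin\mathcal S$, the step is too short to leave $\mathcal K$. If $x\in\mathcal S$, Proposition 2.4 verifies the hypothesis of (b), so again $x^+\in\mathcal K$. By symmetry, assume $\alpha>0$. The remaining claims follow from $\langle G(x),x-x^*\rangle\ge ct^{1+\nu}$ and the expansion of $\|x^+-x^*\|^2$. ∎

The difficulty is to verify the hypothesis of (b) while $|\alpha|$ is much smaller than $\kappa$. We write $\alpha_k,w_k$ for the components of $x^k$.

**Theorem 3.3 (Relative error along the signal).** *Let Assumption 1 and (3) hold. Fix $\eta\in(0,\bar\eta]$ and $C_1=C_1(\delta,p,\eta)$, and let $T=\lceil C_1\log n\rceil$. Suppose that $n\ge n_0$ and $m\ge n\log^{C_2}m$, with $n_0,C_2$ large enough. With probability at least $1-m^{-3}$, the iterates with constant step-size $\eta$ satisfy*
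$$|\langle G(x^k)-\overline G(x^k),x^*\rangle|\le\frac1{\log m}\max_{j\le k}|\alpha_j|\tag{5}$$
*for every $k<T$ such that $x^0,\dots,x^k\in\mathcal S$.*

We prove this in Section 4 and now deduce the main theorem.

*Proof of Theorem 3.1.* Work on the events of Proposition 2.4 and Theorem 3.3. Suppose that $x^0,\dots,x^T\in\mathcal S$, and set $s_k=|\alpha_k|/\|w_k\|$.

If $s_0\le\dots\le s_k$, then $\max_{j\le k}|\alpha_j|\le C|\alpha_k|$, because $2c_*\le\|w_j\|\le R$. Hence (5) and Lemma 3.2(b) give $s_{k+1}\ge(1+c\eta)s_k$. By induction and (3), $s_T\ge(1+c\eta)^T/n$. For large $C_1$, this exceeds $2/\rho$, contradicting $x^T\in\mathcal S$.

Some iterate with index at most $T\le K$ therefore lies in $\mathcal A\setminus\mathcal S\subseteq\mathcal K$. For small $\eta_*$, both step-size rules satisfy $\eta_k\le\bar\eta$ on $\mathcal A$, so all later iterates remain in $\mathcal K$.

Put $t_k=t(x^k)$ and $C_0=R+1$. If $\eta_k$ is within constant factors of $\eta t_k^{1-\nu}$, then (4) yields
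$$t_{k+1}\le(1-\tau\eta)t_k\tag{6}$$
for small $\eta_*$ and $\tau$. By Lemma 3.2(a) and (c), this applies to the rule in Theorem 3.1(b) and proves that assertion.

We prove (a) by induction, starting from $t_K\le C_0$. Let $\omega=\zeta^{k-K}$. If $C_0\omega/2\le t_k\le C_0\omega$, then (6) applies and gives $t_{k+1}\le C_0\omega\zeta$. If $t_k<C_0\omega/2$, then
$$t_{k+1}\le C_0\omega/2+C\eta\omega\le C_0\omega\zeta.$$
This completes the induction. ∎

**Corollary 3.4 (Complexity from a random start).** *In the setting of Theorem 3.1, let $x^0$ be uniform on the unit sphere and independent of the data. Take $K=\lceil C_1\log n\rceil$ and $\zeta=1-\tau\eta$. With probability at least $1-1/\log n-m^{-2}$, Algorithm 1 reaches $t(x^k)\le\varepsilon$ within $O(\log n+\log(1/\varepsilon))$ iterations, simultaneously for all $\varepsilon\in(0,1)$.*

*Proof.* The density of $\langle x^0,x^*\rangle$ is at most $\sqrt n/2$. Hence (3) fails with probability at most $1/\log n$. ∎

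**Remark 3.5.** Let $\delta=1$, and suppose that a fixed fraction above $1/2$ of the measurements is replaced by zero. With high probability, $f(sx^*)$ is then strictly increasing on $0\le s\le1$, so $x^*$ is not even a local minimizer.

## 4 Dynamics of the Overlap

This section proves Theorem 3.3. If $m\ge n^3$, then $\kappa\sqrt n\le m^{-1/6}$, and (5) follows from Proposition 2.4 and (3). We therefore assume $m\le n^3$ and $x^0\in\mathcal S$.

### 4.1 Reduction to Logarithmic Dimension

By rotational invariance, let $x^*$ be the first coordinate vector, and regard $w_k$ as an element of $\mathbb R^{n-1}$. Write the matrix with rows $a_i^\top$ as $[z\ \ B]$. With $\psi$ applied row by row, the method reads
$$u_k=\alpha_kz+Bw_k,\qquad y_k=\psi(u_k,z),\qquad \alpha_{k+1}=\alpha_k-\eta\langle z,y_k\rangle_m,\qquad w_{k+1}=w_k-\eta B^*y_k.$$

**Lemma 4.1 (Representation).** *On an enlarged probability space, there are orthonormal vectors $v_0,\dots,v_T$, vectors $q_0,\dots,q_{T-1}$ orthonormal for $\langle\cdot,\cdot\rangle_m$, and a standard Gaussian matrix $\Xi=[\xi_0,\dots,\xi_T]$ independent of $z$, with the following properties.*

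*(a) We have $y_j\in\operatorname{span}(q_0,\dots,q_j)$ for $j<T$. With $V=[v_0,\dots,v_T]$, we have $w_j=V\mathbf c_j$ for $j\le T$, where $\mathbf c_j=(c_{j0},\dots,c_{jj},0,\dots,0)$.*

*(b) We have $BV=\Xi+\kappa J+N$, where $J=[0,q_0,\dots,q_{T-1}]$ and column $j$ of $N$ lies in $\operatorname{span}(q_0,\dots,q_{j-1})$.*

*(c) With probability at least $1-m^{-5}$, we have $\|N\|\lesssim m^{-1/2}$ and $|c_{jj}|\ge\frac12\eta\kappa|\langle q_{j-1},y_{j-1}\rangle_m|$ for $1\le j\le T$.*

*Proof.* Set $v_0=w_0/\|w_0\|$ and observe $z,Bv_0,B^\top q_0,Bv_1,\dots$ in this order. Once $Bv_j$ is known, so is $y_j$. Define $q_j$ by Gram–Schmidt, making any measurable choice if $y_j$ lies in the previous span.

Let $\chi_jv_{j+1}$, with $\chi_j>0$, be the component of $B^\top q_j/\sqrt m$ orthogonal to $v_0,\dots,v_j$. This gives (a) by induction. By Fact 2.2, $\chi_j^2$ is chi-squared with $n-2-j$ degrees of freedom.

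Since $B^\top q_l\in\operatorname{span}(v_0,\dots,v_{l+1})$, the product $\langle q_l,Bv_j\rangle_m$ vanishes for $l<j-1$ and equals $\chi_{j-1}/\sqrt m$ for $l=j-1$. Take auxiliary independent standard normal variables $\omega_{jl}$. Define $\xi_j$ as the component of $Bv_j$ orthogonal to $q_0,\dots,q_{j-1}$, plus $m^{-1/2}\sum_{l<j}\omega_{jl}q_l$. By Fact 2.2, $\xi_j$ is standard Gaussian and independent of the past.

Thus (b) holds. Column $0$ of $N$ is zero, and column $j\ge1$ is
$$m^{-1/2}\Big[(\chi_{j-1}-\sqrt n)q_{j-1}-\sum_{l<j}\omega_{jl}q_l\Big].$$
Also, $c_{jj}=-\eta m^{-1/2}\chi_{j-1}\langle q_{j-1},y_{j-1}\rangle_m$. Gaussian concentration proves (c). ∎

The rows $\tilde a_i$ of $\widetilde A=[z\ \ \Xi]$ define an instance of our model in dimension $T+2$. With $\tilde x^j=(\alpha_j,\mathbf c_j)$, we have
$$u_j=g_j+e_j,\qquad g_j:=\widetilde A\tilde x^j,\qquad e_j:=(\kappa J+N)\mathbf c_j.\tag{7}$$
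Set $\ell=\kappa^{1.04}$. For $\tilde x\in\mathbb R^{T+2}$ and $g=\widetilde A\tilde x$, define a test vector $h(\tilde x)\in\mathbb R^m$ by
$$h(\tilde x)_i=\operatorname{sgn}(g_i-z_i)\,\mathbf 1\{|g_i-z_i|\le\ell,\ 1\le z_i\le2,\ i\notin I\}.$$

We work on the event of Lemma 4.1(c) and on the following events. In (E3) and (E4), $\mathcal S$ is taken in dimension $T+2$.

- **(E1)** We have $\max_i\|\tilde a_i\|\le\log m$. The set $S_0=\{i\notin I:1\le\xi_{0,i}\le2,\ |z_i|\le c_*/(4R)\}$ has at least $cm$ elements.
- **(E2)** Proposition 2.4 holds for the original data and for $\widetilde A$.
- **(E3)** For all $\tilde x\in\mathcal S$ and $m^{-1/2}\le s\le2$, the fraction of rows with $d_i(\langle\tilde a_i,\tilde x\rangle,z_i)\le s$ is $\widetilde O(s)$.
- **(E4)** For all $\tilde x,\tilde x'\in\mathcal S$, the product $\langle h(\tilde x),\widehat\psi(\widetilde A\tilde x',z)\rangle_m$ is within $\widetilde O(m^{-1/2})$ of its expectation at these fixed parameters.

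Their total failure probability is $O(m^{-5})$. Indeed, (E1) follows from Gaussian and binomial tail bounds. For (E3) and (E4), apply Fact 2.1 with cells of diameter $m^{-C}$, restricting each row to $\|\tilde a_i\|\le\log m$. The summands are $\widetilde O(1)$ and are Hölder in the parameters, except when $\langle\tilde a_i,\tilde x\rangle$ or $\langle\tilde a_i,\tilde x'\rangle$ crosses one of boundedly many thresholds. Given $z_i$, these variables have bounded densities, so the brackets have mean width at most $1/m$.

From now on, fix $k<T$ with $x^0,\dots,x^k\in\mathcal S$. All estimates below are uniform in $k$.

### 4.2 Persistent Motion

Put $\pi_j=1-\eta\gamma(x^j)$ and $\Pi_{l,j}=\prod_{l\le i<j}\pi_i$. By (E2), $w_{j+1}=\pi_jw_j+\widetilde O(\kappa)$. Taking norms and telescoping gives
$$\Pi_{l,j}=(1+\widetilde O(\kappa))\,\|w_j\|/\|w_l\|\in[c,C],\qquad l\le j\le k.\tag{8}$$

Apply Lemma 2.5(a) with $s=\|e_j\|_m^{2/3}+m^{-1/2}$, which is at most $1$ by (7). Summing (E3) over dyadic ranges gives $\frac1m\sum_i\max\{d_i,s\}^{-2}\lesssim s^{-1}$. By the Cauchy–Schwarz inequality,
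$$\frac1m\sum_i|y_{j,i}-\psi_i(g_{j,i},z_i)|\lesssim\|e_j\|_m\,s^{-1/2}+s\lesssim\Delta,\tag{9}$$
where
$$\bar e:=\max_{j\le k}\|e_j\|_m,\qquad\Delta:=\bar e^{\,2/3}+m^{-1/2}.$$
Together with (E1) and (E2), this implies
$$\widetilde A^*y_j=\overline G(\tilde x^j)+\widetilde O(\Delta),\qquad j\le k.\tag{10}$$

We have $\mathbf c_{j+1}=\mathbf c_j-\eta(\Xi+\kappa J+N)^*y_j$ and $\|y_j\|_m\le\Lambda\|u_j\|_m\lesssim1$. Hence (8), (10) and Proposition 2.3(b) yield
$$\mathbf c_j=\Pi_{l,j}\mathbf c_l-\kappa J^*Y_{l,j}+\widetilde O(\Delta),\qquad Y_{l,j}:=\eta\sum_{l\le i<j}\Pi_{i+1,j}\,y_i.\tag{11}$$
Take $l=0$. Since $J\mathbf c_0=0$ and $JJ^*y_i=y_i$, we obtain
$$e_j=-\kappa^2Y_{0,j}+\widetilde O(\kappa\Delta+m^{-1/2}).\tag{12}$$
Thus $\bar e\lesssim\kappa^2+m^{-1/2}+\kappa\bar e^{\,2/3}$, which implies $\bar e\lesssim\kappa^2+m^{-1/2}$.

If $m\ge n^{9/5}$, then $\Delta\lesssim n^{-8/15}$, and the first coordinate of (10) already proves (5). We may therefore assume $m\le n^{9/5}$. In this range,
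$$m^{-1/2}\le\kappa^{9/4},\qquad\bar e\lesssim\kappa^2,\qquad\Delta\lesssim\kappa^{4/3},\qquad\|e_j+\kappa^2Y_{0,j}\|_m\lesssim\kappa^{9/4}.\tag{13}$$

**Lemma 4.2 (Separation of the iterates).** *For $j\le k$, we have $c_{j0}\ge c_*$. For distinct $j,l\le k$, we have $\operatorname{dist}(\mathbf c_j;\mathbb R\mathbf c_l)\ge c\kappa$.*

*Proof.* By (11) and (13), $\mathbf c_j$ is within $\widetilde O(\kappa)$ of the positive zeroth coordinate axis. Since $\|\mathbf c_j\|\ge2c_*$, the first claim follows.

For $i\in S_0$, we then have $g_{j,i}\ge c_*/2\ge2|z_i|$, so $\psi_i(g_{j,i},z_i)\ge c$. By (9), $\langle y_j,\mathbf 1_{S_0}\rangle_m\ge c$. The weights in $Y_{l,j}$ are bounded below by (8), so $\|Y_{l,j}\|_m\ge c$ for $l<j$.

The vector $J^*Y_{l,j}$ has norm $\|Y_{l,j}\|_m$ and is orthogonal to the zeroth axis. Its distance from $\mathbb R\mathbf c_l$ is therefore at least half its norm. Now (11) and (13) prove the second claim for $l<j$. The case $l>j$ follows because the norms of $\mathbf c_j$ and $\mathbf c_l$ are comparable. ∎

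### 4.3 Conditioning from Nonsmoothness

The test vector $h(\tilde x^j)$ is supported near the singularity met at iteration $j$ and is odd across it. It detects $y_j$ and nearly annihilates every other $y_l$. This is where $\delta<2$ is essential. Set $\varsigma=\ell^{\nu+1/2}$.

**Lemma 4.3 (Linear independence of the history).** *For every $\beta\in\mathbb R^{k+1}$,*
$$\varsigma\,\|\beta\|_\infty\lesssim\Big\|\sum_{l\le k}\beta_ly_l\Big\|_m.$$

*Proof.* We first compute the expectations in (E4), treating $\tilde x^j$ and $\tilde x^l$ as fixed parameters. Consider a row $i\notin I$, condition on $z_i\in[1,2]$, and write $g,g'$ for its inner products with $\tilde x^j,\tilde x^l$. The density of $g$ is bounded and Lipschitz, and it is bounded below on $[z_i-1,z_i+1]$.

For $|g-z_i|\le\ell$, we have $\operatorname{sgn}(g-z_i)\widehat\psi_i(g,z_i)\ge c|g-z_i|^\nu$ almost everywhere. The expectation for $l=j$ is thus at least $c\ell^{1+\nu}$.

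Let $l\ne j$. Given $g$, the variable $g'$ is Gaussian. Its mean is affine in $g$ with bounded slope, and its standard deviation is $\operatorname{dist}(\mathbf c_l;\mathbb R\mathbf c_j)\ge c\kappa$. Let $H(g)$ be the density of $g$ multiplied by $\mathbb E[\widehat\psi_i(g',z_i)\mid g,z_i]$. By Lemma 2.5(b), $H$ has Lipschitz constant $\widetilde O(\kappa^{\nu-1})$. The conditional expectation of the summand is therefore
$$\int_0^\ell\big(H(z_i+s)-H(z_i-s)\big)\,ds=\widetilde O(\ell^2\kappa^{\nu-1})=\widetilde O\big(\kappa^{0.04(1-\nu)}\ell^{1+\nu}\big).$$

The sampling error in (E4) is $\widetilde O(\kappa^{9/4})=\widetilde O(\kappa^{0.17}\ell^{1+\nu})$. It remains to replace $\widehat\psi(g_l,z)=\psi(g_l,z)$ by $y_l$. Put $h_j=h(\tilde x^j)$. By (E3), $\|h_j\|_m\lesssim\ell^{1/2}$. Lemma 2.5(a) with $s=\kappa^{1.2}$, together with (E3) and (13), gives
$$|\langle h_j,y_l-\psi(g_l,z)\rangle_m|\lesssim\kappa^2\ell^{1/2}s^{\nu-1}+s^{1+\nu}\le(\kappa^{0.28}+\kappa^{0.16})\,\ell^{1+\nu}.$$

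Consequently, the matrix $(\langle h_j,y_l\rangle_m)_{j,l\le k}$ has diagonal entries at least $c\ell^{1+\nu}$. In each row, the absolute values of the other entries sum to at most half of the diagonal entry. Choose $j$ with $|\beta_j|=\|\beta\|_\infty$. Then
$$c\ell^{1+\nu}\|\beta\|_\infty\le\Big|\Big\langle h_j,\sum_l\beta_ly_l\Big\rangle_m\Big|\lesssim\ell^{1/2}\Big\|\sum_l\beta_ly_l\Big\|_m,$$
as required. ∎

This lemma has two consequences. First, the spans of $y_0,\dots,y_{j-1}$ and $q_0,\dots,q_{j-1}$ coincide. By Lemma 4.1(b) and (13),
$$e_j=\sum_{l<j}M_{jl}y_l,\qquad\sum_{l<j}|M_{jl}|\lesssim\kappa^2+\kappa^{9/4}/\varsigma\lesssim\kappa^{9/4}/\varsigma.\tag{14}$$
Second, $|\langle q_{j-1},y_{j-1}\rangle_m|$ is the distance from $y_{j-1}$ to the span of its predecessors. Hence Lemma 4.1(c) gives $\kappa\varsigma\lesssim|c_{jj}|$.

Define the deterministic thresholds $M_0=\kappa^{2.24}/\varsigma$ and $\sigma_0=\kappa^{1.01}\varsigma$. We have shown that, for $j\le k$,
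$$\|(\alpha_j,\mathbf c_j)\|\le R,\qquad c_{j0}\ge c_*,\qquad|c_{jj}|\ge\sigma_0,\qquad c_{jl}=0\ \ (l>j),\qquad\sum_{l<j}|M_{jl}|\le M_0.\tag{15}$$
The thresholds satisfy
$$M_0\le\kappa^{0.68},\qquad\sigma_0\ge\kappa^3,\qquad M_0\,\sigma_0^{\nu-1}\le\kappa^{0.1}.\tag{16}$$
For the last inequality, the exponent of $\kappa$ on the left is
$$2.24-1.01(1-\nu)-1.04(2-\nu)(\nu+\tfrac12)=0.19-0.55\nu+1.04\nu^2>0.1.$$

### 4.4 Linear Response to the Signal

Call a deterministic array $\theta=(\alpha_j,\mathbf c_j,(M_{jl})_{l<j})_{j\le k}$ *admissible* if it satisfies (15). For an index $i$ and a row $\tilde a=(Z,X)$, with $X=(X_0,\dots,X_T)$, define
$$U_j=\alpha_jZ+\langle\mathbf c_j,X\rangle+\sum_{l<j}M_{jl}\,\widehat\psi_i(U_l,Z),\qquad j\le k.\tag{17}$$

The random array produced by the algorithm is admissible. For this array, (17) evaluated at $\tilde a_i$ gives exactly $U_j=u_{j,i}$. Indeed, (7), (14) and (16) imply inductively that $|u_{j,i}|\le R\log m+1\le\Lambda$, so $\widehat\psi_i$ and $\psi_i$ agree at these points.

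It thus suffices to study (17) for fixed $\theta$ and then make the result uniform in $\theta$.

**Lemma 4.4 (Linear response).** *For admissible $\theta$ and standard Gaussian $(Z,X)$,*
$$\Big|\mathbb E\big[Z\widehat\psi_i(U_k,Z)\big]-\mathbb E\big[Z\widehat\psi_i(\alpha_kZ+\langle\mathbf c_k,X\rangle,Z)\big]\Big|\lesssim\kappa^{0.1}\max_{j\le k}|\alpha_j|.$$

*Proof.* The two expectations coincide when $k=0$, so let $k\ge1$. Let $U_j^0$ solve (17) with all $\alpha_j$ replaced by zero. Fix $Z$, write $F=\widehat\psi_i(\cdot,Z)$, and set
$$D_j=\mathbb E_X|F(U_j)-F(U_j^0)|.$$
The variable $U_0^0$ has bounded density, so Lemma 2.5(b) gives $D_0\lesssim|\alpha_0Z|$.

Let $j\ge1$ and $\sigma=|c_{jj}|$. The difference
$$U_j-U_j^0-\alpha_jZ=\sum_{l<j}M_{jl}\big(F(U_l)-F(U_l^0)\big)$$
depends only on $X_0,\dots,X_{j-1}$. Integrating first over $X_j$, and using the supremum bound on $|F'|*\varphi_\sigma$ together with (16), we get
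$$\mathbb E_X|F(U_j)-F(U_j^0+\alpha_jZ)|\lesssim\kappa^{0.1}\max_{l<j}D_l.\tag{18}$$

Next, write $U_j^0=W+E+c_{jj}X_j$, where $W=\sum_{l<j}c_{jl}X_l$ and $E$ is the memory term. The pair $(W,E)$ is independent of $X_j$. The density of $W$ is bounded because $c_{j0}\ge c_*$. Also, $|E|\le E_0$ for a deterministic $E_0\lesssim M_0$.

Let $\mu$ be $F'$ or $|F'|$, and put $\mu_\sigma=\mu*\varphi_\sigma$. For every $s\in\mathbb R$, the total variation bound in Lemma 2.5(b) gives
$$\mathbb E_X|\mu_\sigma(W+E+s)-\mu_\sigma(W+s)|\le\int_{-E_0}^{E_0}\mathbb E_X|\mu_\sigma'(W+s+s')|\,ds'\lesssim M_0\sigma_0^{\nu-1}\le\kappa^{0.1}.$$
No independence between $W$ and $E$ is needed here. Moreover, $\mathbb E_X|\mu_\sigma(W+s)|\lesssim1$.

Integrate over $s$ between $0$ and $\alpha_jZ$. The choice $\mu=|F'|$ yields
$$\mathbb E_X|F(U_j^0+\alpha_jZ)-F(U_j^0)|\lesssim|\alpha_jZ|.\tag{19}$$
The choice $\mu=F'$ yields
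$$\mathbb E_X\big[F(U_j^0+\alpha_jZ)-F(U_j^0)\big]=\mathbb E_X\big[F(\langle\mathbf c_j,X\rangle+\alpha_jZ)-F(\langle\mathbf c_j,X\rangle)\big]+\widetilde O(\kappa^{0.1}|\alpha_jZ|).\tag{20}$$

Adding (18) and (19), taking the maximum over $j$, and absorbing the small term gives $\max_jD_j\lesssim|Z|\max_j|\alpha_j|$.

Now combine (18) and (20) at $j=k$, multiply by $Z$, and integrate over $Z$. Both $\widehat\psi_i(U_k^0,Z)$ and $\widehat\psi_i(\langle\mathbf c_k,X\rangle,Z)$ are even in $Z$, so their contributions vanish. This proves the claim. ∎

**Lemma 4.5 (Uniformity in the parameters).** *With probability at least $1-m^{-4}$, the following holds for all $k<T$ and all admissible $\theta$. The average of $Z\widehat\psi_i(U_k,Z)$ over the rows $\tilde a_i$ is within $\widetilde O(m^{-1/2})$ of its expectation.*

*Proof.* Partition the admissible arrays into $\exp(O(T^2\log m))$ cells of diameter at most $m^{-10}$. Choose an admissible representative in each cell, and let $U_j'$ solve (17) for it. With $F$ as above, define recursively
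$$\epsilon_j=m^{-9}+M_0\sum_{l<j}O_l,\qquad O_j=|F'|\big([U_j'-\epsilon_j,\,U_j'+\epsilon_j]\big).$$
If $\|\tilde a\|\le\log m$, induction shows that $|U_j-U_j'|\le\epsilon_j$ and $|F(U_j)-F(U_j')|\le O_j$ throughout the cell.

Since $\epsilon_j$ does not depend on $X_j$, Lemma 2.5(b) and (16) give
$$\max_j\mathbb E_XO_j\lesssim\sigma_0^{-1}m^{-9}+\kappa^{0.1}\max_j\mathbb E_XO_j.$$
As $\sigma_0\ge m^{-3/2}$, it follows that $\mathbb E_XO_k\le m^{-2}$.

The functions $(ZF(U_k')\pm|Z|O_k)\,\mathbf 1\{\|\tilde a\|\le\log m\}$ are therefore brackets of size $\widetilde O(1)$ and mean width at most $1/m$. Apply Fact 2.1 and take a union bound over $k$. The indicators all equal one on (E1), and they change the expectations by less than $1/m$. ∎

*Proof of Theorem 3.3.* The range $m\ge n^{9/5}$ was settled above. Otherwise, apply Lemmas 4.4 and 4.5 to the array produced by the algorithm. The empirical average in Lemma 4.5 is
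$$\langle z,y_k\rangle_m=\langle G(x^k),x^*\rangle.$$
Averaged over $i$, the second expectation in Lemma 4.4 equals $\langle\overline G(x^k),x^*\rangle+O(1/m)$, since the cap and the projection are active with probability at most $e^{-c\log^2m}$. Hence
$$|\langle G(x^k)-\overline G(x^k),x^*\rangle|\lesssim\kappa^{0.1}\max_{j\le k}|\alpha_j|+m^{-1/2}.$$
Finally, (3) gives $m^{-1/2}\le\kappa|\alpha_0|\log n$, and (5) follows. ∎

## 5 Concluding Remarks

For real Gaussian measurements and nearly linear sample size, the subgradient method for robust phase retrieval needs neither a spectral initialization nor fresh samples. For $\delta=1$, this holds despite the spurious local minima found in [17], and with any fixed fraction below one half of outliers chosen in advance.

The exponent of the logarithm in the sample size is not optimized, and our estimate of it deteriorates as $\delta\uparrow2$. We have not treated $m=O(n)$, complex measurements, outliers that depend on the sensing vectors, or the uncapped gradient for $\delta>1$.

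## Appendix

**Proof of Proposition 2.3.** Let $a$ be standard Gaussian. Set $u=\langle a,x\rangle$, $z=\langle a,x^*\rangle$, $Q=u^2-z^2$, $\phi_0(s)=\operatorname{sgn}(s)|s|^\nu$ and $p'=|I|/m$. By rotational invariance, each outlier contributes a multiple of $x$. Therefore
$$\overline G(x)=(1-p')\,\mathbb E[\phi_0(Q)ua]+p'\,\vartheta(\|x\|)\,x,\qquad|\vartheta|\le1,$$
where $p'=0$ unless $\nu=0$. The expectation is continuous away from $\pm x^*$ by dominated convergence. The compactness arguments below involve only $(\alpha,\|w\|,p')$, so their constants do not depend on the dimension.

(a) We have $Q=\langle a,x-x^*\rangle\langle a,x+x^*\rangle$. On bounded sets, each fixed $L^s$ norm of $Q$, $s\ge1$, is thus comparable to $t(x)$. This gives the bound on $\|\overline G\|$.

Write $x=sv$ with $\|v\|=1$. Uniformly in $v$,
$$s^{-2}\mathbb E[\phi_0(Q)u^2]\to-\mathbb E[|z|^{2\nu}\langle a,v\rangle^2]\quad(s\to0),\qquad s^{-2-2\nu}\mathbb E[\phi_0(Q)u^2]\to\mathbb E|z|^{2+2\nu}\quad(s\to\infty).$$
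For $\nu=0$, these limits are $-1$ and $1$. Since $1-2p>0$, suitable $r$ and $R$ exist.

(c) Put $h=x-x^*$ and $t=\|h\|$. We have
$$\langle\overline G(x),h\rangle\ge(1-p')\,\mathbb E[\phi_0(Q)u(u-z)]-p'|\langle x,h\rangle|.\tag{21}$$
Use the identities $2u(u-z)=Q+\langle a,h\rangle^2$ and $2\langle x,h\rangle=\mathbb EQ+t^2$. The right side of (21) is then at least
$$\tfrac12(1-2p)\,\mathbb E|Q|^{1+\nu}-Ct^{2+\nu},$$
which proves (c) in a small ball around $x^*$.

At $x=sx^*$, with $s>0$ and $s\ne1$, the right side of (21) equals
$$s|s-1|\Big((1-p')|s^2-1|^\nu\,\mathbb E|z|^{2+2\nu}-p'\Big)>0.$$
By compactness, it is bounded below by a positive constant on the rest of $\mathcal K\cap\{\alpha>0\}$ when $\rho$ is small.

(b) On the plane spanned by $x$ and $x^*$, the matrix $D=xx^\top-x^*x^{*\top}$ has determinant $-\|w\|^2$. Its eigenvalues therefore satisfy $\lambda_1>0>\lambda_2$. In its eigenbasis, $Q=\lambda_1X_1^2+\lambda_2X_2^2$, with $X_1,X_2$ independent standard normal variables.

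By sign symmetry, $\mathbb E[\phi_0(Q)aa^\top]$ has the same two eigenvectors, with eigenvalues $m_j=\mathbb E[\phi_0(Q)X_j^2]$. Let $Q'$ be $Q$ with $X_1$ and $X_2$ exchanged. Then
$$m_1-m_2=\frac{\mathbb E[(\phi_0(Q)-\phi_0(Q'))(Q-Q')]}{2(\lambda_1-\lambda_2)}>0,$$
because $\phi_0$ is nondecreasing and $Q>0>Q'$ has positive probability.

On this plane, we thus have $\mathbb E[\phi_0(Q)aa^\top]=\gamma'\mathrm{Id}+\lambda'D$ with $\lambda'>0$. Since $Dx=\|x\|^2x-\alpha x^*$, the required form follows, with $\lambda=(1-p')\lambda'$. Compactness gives the bounds. ∎

**Proof of Proposition 2.4.** The fields $G$ and $\overline G$ are odd, so assume $\alpha\ge0$. Write $x=x^*+th$ with $\|h\|=1$, and note that $\|x+x^*\|\ge1$. For $t>0$ and a unit vector $v$, consider
$$t^{-\nu}\psi_i(\langle a,x\rangle,z)\,\langle a,v\rangle\,\mathbf 1\{|z|\le\log m,\ \|a\|\le m\}.\tag{22}$$

Put $s=\langle a,h\rangle$ and suppose $|z|\le\log m$. If $|ts|\le1$, then $t^{-\nu}|\psi_i|\lesssim|s|^\nu$. If $|ts|>1$, the cap gives $t^{-\nu}|\psi_i|\lesssim t^{1-\nu}|s|$. Hence (22) is $\widetilde O\big((1+|\langle a,h\rangle|)\,|\langle a,v\rangle|\big)$.

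Partition the parameters $(t,h,v)$ into $\exp(O(d\log m))$ cells of diameter $m^{-C}$. On each cell, the infimum and supremum of (22) have subexponential norm $\widetilde O(1)$.

For $i\notin I$, we have $t^{-\nu}\phi(Q)=\operatorname{sgn}(P)\min\{|P|,\Lambda/t\}^\nu$, where $P=\langle a,h\rangle\langle a,x+x^*\rangle$. If $\nu>0$, this shows that (22) is $\nu$-Hölder in the parameters, with constant $m^{O(1)}$. If $\nu=0$, it is Lipschitz with such a constant unless a sign changes within the cell. A sign change requires one of
$$\langle a,h\rangle,\qquad\langle a,x+x^*\rangle,\qquad\langle a,x\rangle\pm\sqrt{\max\{b_i,0\}}\quad(i\in I)$$
to be $O(m^{1-C})$ at a fixed point of the cell. This has probability $O(m^{1-C})$. For large $C$, Fact 2.1 therefore gives the deviation $\widetilde O(\sqrt{d/m})$.

The indicator or the cap is active with probability at most $e^{-c\log^2m}$. The uncapped version of (22) has bounded second moment, so removing both changes its mean by less than $1/m$. All sample indicators equal one with probability at least $1-m^{-6}$. Finally, at $t=0$ only the outliers contribute, and the same brackets cover them. ∎

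**Proof of Lemma 2.5.** Away from finitely many points, differentiation gives
$$|\partial_u\psi_i(u,z)|\le\Lambda+2\nu|u|^{1+\nu}d_i(u,z)^{\nu-1}.\tag{23}$$
Jumps occur only when $\nu=0$ and $d_i=0$. They have size at most $2|u|$.

(a) If $|e|\le d_i/2$, then (23) bounds the difference by $\widetilde O(|e|(1+d_i^{\nu-1}))$. This suffices when $d_i\ge s$. When $d_i<s$, use $|e|d_i^{\nu-1}\le s^\nu$.

If $|e|>d_i/2$, the bounds $|\phi|\le\Lambda$ and $|\phi(q)-\phi(q')|\le2|q-q'|^\nu$ show that the difference is $\widetilde O(|e|+|e|^\nu)$. When $|e|\ge s$, we have $|e|^\nu\le2|e|\max\{d_i,s\}^{\nu-1}$. When $|e|<s$, we have $d_i\le2s$ and $|e|^\nu\le s^\nu$.

(b) Split $\mu$ into its restrictions to $\{d_i\le\sigma\}$ and $\{d_i>\sigma\}$. By (23) and the jump bound, the first has mass $\widetilde O(\sigma^\nu)$. Since $\|\varphi_\sigma'\|_{L^1}\le1/\sigma$, its convolution with $\varphi_\sigma$ has total variation $\widetilde O(\sigma^{\nu-1})$.

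The second restriction has a density supported in $[-\Lambda,\Lambda]$ and bounded by $\widetilde O(\sigma^{\nu-1})$. This density has boundedly many intervals of monotonicity. Indeed, where the cap is inactive and $Q=u^2-b_i(z)\ne0$,
$$\partial_u^2\psi_i=\nu|Q|^{\nu-1}Q^{-1}\big(6uQ+4(\nu-1)u^3\big),$$
and where the cap is active, $\psi_i$ is linear in $u$. The total variation of the density is thus $\widetilde O(\sigma^{\nu-1})$, and convolution does not increase it.

The supremum bound follows because $\mu*\varphi_\sigma$ vanishes at infinity. Taking $\sigma=1$ in the same decomposition bounds the total mass. ∎
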